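# BATCH-INVARIANT ROUTING FOR MIXTURE-OF-EXPERTS WITH TIGHT MEMORY TRAFFIC GUARANTEES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The memory traffic of a Mixture-of-Experts (MoE) model is set by the number of distinct experts that a batch uses. Batch-level routers reduce this number, but they make the answer to each request depend on the other requests. We determine how much traffic this dependence can save. Suppose that tokens are independent, each token uses at most $v$ of the $N$ experts in the network, and a batch-level router loads $k=N/R$ experts per batch. Let $P$ solve $P\log P=v\log(R/P)$. For every model, loss and batch-level router, some router that sees one token at a time attains the same loss with traffic $O(Pk)$. This is optimal for all $v$ and $R$. When $v\to\infty$ and $v=o(R\log R)$, the worst-case factor is exactly $(1/4+o(1))P$. The advantage of batch-level routing can therefore grow almost linearly with depth. In contrast, the factor is $O(\log R/\log\log R)$, whatever $v$ is, for frequency-based routers and, up to a small added error, for the squared error of a single layer.

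## 1 INTRODUCTION

A sparse MoE network holds many experts and sends each token through a few of them (Shazeer et al., 2017). In the standard design, the route depends only on the token and its context. The output for a request is then *batch-invariant*: it does not depend on which other requests are served with it.

However, an expert must be loaded as soon as one token in the batch uses it, so independent choices quickly load most of the model. Batch-Aware Hierarchical Routing (BAR) addresses this with a router that reads the whole batch and restricts it to $k$ experts (Anonymous, 2026). Other recent methods also select experts per batch (V. Gupta et al., 2024; Oncescu et al., 2025; Abbasi et al., 2026). All of them give up batch invariance. This matters for reproducibility (He, 2025), and dependence between batchmates has been used to extract another user's prompt from a small model (Yona et al., 2024).

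Moreover, existing theory does not show that this sacrifice is needed. The guarantee for BAR is a saving of up to $N/k$ over a baseline that loads every expert. A token-level router can do much better than that baseline, for example by steering tokens toward a fixed set of shared experts. The value of seeing the batch should be measured against the *best* token-level router.

In this paper, we determine that value, which we call the *price of batch invariance*. Our contributions are the following.

1. **A batch-invariant replacement for every batch-level router.** A set of shared experts, together with on-demand fetches, matches the loss of any batch-level router with $O(P)$ times its traffic. We make no assumption on the depth, the experts or the loss.

2. **A matching lower bound with the exact constant.** The price is $\Theta(P)$ for all parameters. It is $(1/4+o(1))P$ for growing $v$, until $P$ reaches the order of the trivial bound $N/k$. When $v=(N/k)^{o(1)}$, the linear batch router of BAR already attains this worst case.

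3. **Settings in which the price is only logarithmic.** The dependence on $v$ disappears for threshold and frequency-based routers, which can be simulated exactly. It also disappears for arbitrary routers when the loss is the squared error of one layer and a small added error is allowed.

### 1.1 Related Works

**Batch-level expert selection.** Batch routers rank experts by learned scores (Anonymous, 2026), by popularity (V. Gupta et al., 2024) or by predicted removal error (Abbasi et al., 2026). Oncescu et al. (2025) let tokens reuse experts requested by their batchmates. Xu (2026) couples the random routes of different tokens while preserving the law of each route. Our lower bound covers all such couplings.

**Universal stochastic covering.** The closest theory concerns set cover, which is the case $v=1$ with each token accepting a list of experts. Grandoni et al. (2013) efficiently construct a fixed map from elements to sets that is within a logarithmic factor of optimal on random inputs, and they prove lower bounds of essentially that order. Gupta, Kehne & Levin (2024) extend this to non-identical distributions and covering integer programs. We allow a request to need any combination of $v$ resources, with an arbitrary loss. To our knowledge, the dependence on $v$ was not known.

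**Origins of the techniques.** Solving sampled instances and then augmenting the solution is the boosted sampling method of A. Gupta et al. (2004). We analyze it with single-sample mutual information, as in Bu et al. (2020). Hiding a set in random noise appears in the proof of the spread lemma by Mossel et al. (2022). Lemma 5 adapts the converse for priority encoding and multilevel diversity coding (Albanese et al., 1996; Yeung & Zhang, 1999). Our hard instance uses a large code to fit a sample, in the spirit of Feldman (2016). Theorem 3 uses a reference batch as in virtual batch normalization (Salimans et al., 2016), correlated rounding (Kleinberg & Tardos, 2002), and Maurey's sampling argument (Pisier, 1981).

## 2 OUR PROPOSED BATCH-INVARIANT ROUTING METHOD

### 2.1 Existing MoE Routing Methods

Let $[N]$ index the experts of all layers. A *route* $T\subseteq[N]$ is the set of experts used by one token, and $\ell(x,T)$ is the loss of token $x$ on route $T$.

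**Batch-level routing:** A batch-level router maps a batch $x_1,\dots,x_n$ to routes $T_1,\dots,T_n$, possibly at random, and loads a set $A\supseteq\bigcup_jT_j$. Its *traffic* is $\mathbb E|A|$ and its *loss* is $\mathbb E\sum_j\ell(x_j,T_j)$. For example, in each layer BAR loads the experts $a$ with the largest scores

$$\sum_{j=1}^n\langle w_a,x_j\rangle. \tag{1}$$

Frequency-based routing instead counts the tokens that request each expert.

**Token-level routing:** A token-level router sets $T_j=T(x_j,\omega)$ and loads $\bigcup_jT_j$. Here $\omega$ is a shared random seed, independent of the batch.

More generally, call a router *non-leaking* if, for each $j$, the pair $(x_j,T_j)$ is independent of the other tokens. Token-level routers on independent tokens are non-leaking.

### 2.2 Our Proposed Shared-Set Routing Method

Fix a set $U$ of shared experts. Each token pays one unit for every expert that it uses outside $U$, and takes a route attaining

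$$c(x,U)=\min_T\ \{\ell(x,T)+|T\setminus U|\}. \tag{2}$$

We build $U$ in two ways.

- **Calibration:** run the given batch-level router on independent batches, and add every expert that it loads.
- **Noise:** add each expert independently with a small probability.

Compare this router with a batch-level router that loads $A$. Define the *excess cost*

$$\Delta(U)=n\,\mathbb E_x\,c(x,U)-\mathbb E\sum_jc(x_j,A).$$

The shared-set router loads at most $|U|+\sum_j|T_j\setminus U|$ experts. Also, $c(x_j,A)$ is at most the loss that the batch-level router gives token $j$. Hence

$$(\text{traffic}+\text{loss})_{\text{shared-set}}\ \le\ |U|+\Delta(U)+\text{loss}_{\text{batch-level}}. \tag{3}$$

## 3 THEORETICAL MEMORY TRAFFIC GUARANTEES

### 3.1 Key Theoretical Insights

Three observations explain the equation $P\log P=v\log(R/P)$ and the constant $1/4$. Consider a shared set of roughly $Pk$ experts.

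**(I1). Helping one more token costs about $\log P$ nats (Lemma 1).** If the sets loaded for unrelated batches often help a token, calibration has already captured that help. Otherwise, the loaded set must carry information about this particular token.

**(I2). Each loaded expert supplies only $\log(R/P)$ useful nats (Lemma 2).** Naming an expert takes about $\log R$ nats. After about $Pk$ random experts are added, only $\log(R/P)$ of these remain, yet the enlarged set still helps every token.

**(I3). Large savings require redundancy (Lemma 2).** Suppose the loaded set saves a token slightly more than $(1-\tau)v$ fetches. Then any $\tau$-fraction of its route still helps. The token's information must survive erasures, which multiplies its cost by $1/\tau$. The saving per nat is thus proportional to $\tau(1-\tau)\le1/4$.

### 3.2 Problem Setup

**(a) Network architecture:** The experts have equal size. The allowed routes form an arbitrary nonempty family of sets of size at most $v$. A network with $D$ layers and top-$v_0$ routing has $v=Dv_0$.

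**(b) Data model:** The $n$ tokens are i.i.d. from a distribution $\mu$ on a finite set, and $n$ is arbitrary. A token includes its context, so this models one decoding step on $n$ independent requests.

**(c) Loss:** The function $\ell(x,T)$ is real-valued and otherwise arbitrary. One example is the distance from the output of the unrestricted model. If gate values are adjustable, $\ell(x,T)$ is the least loss over them.

**(d) Router property:** The batch-level router has traffic at most $k$, where $N\le Rk$ and $R>1$. Neither kind of router is limited in computation.

Let $\mathrm{Price}(v,R)$ be the least $K$ such that, in every such instance, some token-level router has no larger loss and has traffic at most $Kk$. Let $P=P(v,R)$ be the unique solution in $(1,R)$ of

$$P\log P=v\log(R/P).$$

All logarithms are natural.

### 3.3 Formal Theoretical Results

We first state two lemmas that control the excess cost, and then the main theorem. The proofs are in the appendix.

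**Lemma 1** (Calibration controls the excess cost)**.** *If $U$ is the union of $t\ge2$ independent copies of $A$, then*

$$\mathbb E\Delta(U)\le \frac{vk\log(eR)}{\log t}.$$

This bound is loose in general. The next lemma improves it under the following condition.

**Condition 1.** *Let $\delta=1/J$ for an integer $J\ge8$, and let $v$ be sufficiently large in terms of $\delta$. Let $t\ge2$ be an integer and let $p\in[0,1)$. Set*

$$(\Lambda,y)=\begin{cases}(\log(eR),\ 0)&p=0,\\ \big(\log(1/p),\ 2\sqrt{v\log(16t)}\big)&p>0,\end{cases}$$

*and assume $y\le\delta v$.*

**Lemma 2** (Calibration with noise contracts the excess cost)**.** *Assume Condition 1. Let $S$ be the union of $t$ independent copies of $A$ and an independent noise set of rate $p$. There is $C\ge1$, depending only on $\delta$, such that for every $U$,*

$$\mathbb E\Delta(U\cup S)\le\Big(1-\frac1C\Big)\Delta(U)+\frac kC\cdot\frac{(\frac14+9\delta)v\Lambda+2y\log(eR)}{\log t}. \tag{4}$$

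Iterating Lemma 2 gives the sharp upper bound in our main result.

**Theorem 1** (The price of batch invariance)**.** *There are absolute constants $c_1,c_2>0$ such that, for all integers $v\ge1$ and all $R>1$,*

$$c_1P\le\mathrm{Price}(v,R)\le c_2P.$$

*If $v\to\infty$ and $v=o(R\log R)$, then*

$$\mathrm{Price}(v,R)=\big(\tfrac14+o(1)\big)P.$$

*For $v=1$ and $R\to\infty$, the price is $(1+o(1))P$.*

The lower bound holds in a stronger form. It applies to all non-leaking routers, including those that fail on a constant fraction of tokens.

**Theorem 2** (Batch-level routing attains the price)**.** *Let $P\to\infty$, and let $r\ge1$ be any integer. There is a $v$-layer top-1 model with losses in $\{0,1\}$, and a zero-loss batch-level router with budget $k=(1+o(1))rv$ and $N\le Rk$, with the following property. Every non-leaking router that gives zero loss to an expected fraction $\rho$ of the tokens has traffic at least $(\rho-o(1))\kappa Pk$. One can take*

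*(i) $\kappa=1/16$ always;*

*(ii) $\kappa=1/4$ if $R/P\to\infty$;*

*(iii) $\kappa=1$ if $v=1$.*

*If $r=1$ and $v=R^{o(1)}$, then (ii) holds with a batch-level router that loads, in each layer, the single expert maximizing a linear score of the form (1).*

Additional structure removes the dependence on $v$. Let

$$Q=\min_{t\ge3}\Big\{t+\frac{\log(eR)}{\log(t/e)}\Big\}.$$

As $R\to\infty$, we have $Q=(1+o(1))\log R/\log\log R$.

**Theorem 3** (A logarithmic price for structured routers and for single layers)**.**

*(i) Suppose that expert $a$ is loaded exactly when $\sum_jg_a(x_j)\ge\tau_a$, for fixed scores $g_a$ and thresholds $\tau_a$. Draw one reference batch, and route every token as if it replaced a random member of that batch. This token-level router has the same expected loss for every loss function, and has traffic at most $Qk$.*

*The same holds with traffic $2Qk$ if the $k$ largest sums are selected instead, provided that scores are nonnegative and each token has at most $k$ nonzero scores.*

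*(ii) Consider one layer with expert outputs $f_a(x)$ and target $f(x)$ in $\mathbb R^d$. Let any batch-level router assign gates $u_{ja}$, with loss $\|f(x_j)-\sum_au_{ja}f_a(x_j)\|^2$. For every $\varepsilon\in(0,1]$, some token-level router uses at most $v/\varepsilon$ experts per token on average, has traffic at most $Qk/\varepsilon$, and increases the loss by at most*

$$\varepsilon\,\mathbb E\sum_{j,a}u_{ja}^2\|f_a(x_j)\|^2.$$

## 4 IMPLICATIONS FOR EXISTING ROUTERS

**The advantage of batch-level routing grows with depth.** Table 1 evaluates Theorem 1. Against the best token-level router, a saving of order $N/k$ is possible exactly when $v=\Omega(R\log R)$.

*Table 1: The price of batch invariance as $R\to\infty$. The first four rows are exact up to a factor $1+o(1)$.*

| Experts per token | Price |
|---|---|
| $v=1$ | $\log R/\log\log R$ |
| $v\to\infty$, $v=R^{o(1)}$ | $v\log R\,/\,(4\log(v\log R))$ |
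| $v=R^\alpha$, fixed $0<\alpha<1$ | $v(1-\alpha)/(4\alpha)$ |
| $v=R$ | $R\log\log R\,/\,(4\log R)$ |
| $v\ge R\log R$ | $\Theta(R)$ |

**With additive dropping costs, little is gained at any scale.** Abbasi et al. (2026) select experts using an additive approximation to the error caused by dropping them. Suppose that $\ell(x,T)=\sum_{a\notin T}d_a(x)$, where $d_a(x)\ge0$ vanishes outside the token's original route and every subset of that route is allowed. A standard correlation-gap calculation (Agrawal et al., 2010) applies. Put $e_a=\mathbb E\min(1,d_a(x))$. For any batch-level router, traffic plus loss is at least

$$\sum_a\mathbb E\min\Big(1,\sum_jd_a(x_j)\Big)\ge\sum_a\big(1-(1-e_a)^n\big)\ge(1-1/e)\sum_a\min(1,ne_a).$$

The shared-set router with $U=\{a:ne_a\ge1\}$ has traffic plus loss at most $\sum_a\min(1,ne_a)$. It is therefore within a factor $e/(e-1)$ of optimal.

**Scope.** Theorem 1 is an existence result: the search in (2) can be expensive, and the router's own memory is not counted. The hard instances use a designed loss, and we do not claim that trained networks resemble them. The asymptotic formulas concern large $R$, whereas the main BAR experiment has $R=64/24$. Correlation between requests is a separate source of savings, which our data model excludes.

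## 5 CONCLUSION

We determined the largest factor by which a batch-level router can reduce traffic relative to token-level routing at equal loss. It is $\Theta(P)$ for all parameters, with leading constant $1/4$ for growing $v=o(R\log R)$. Shared experts with on-demand fetches are optimal in the worst case among all non-leaking routers. The leading constant for fixed $v\ge2$ remains open.

## A PRELIMINARIES

We write $H$ for entropy, $I$ for mutual information, and $\mathrm{kl}(\alpha\|\beta)$ for the divergence between Bernoulli laws. We use three known facts.

**(F1)** If $x_1,\dots,x_n$ are independent, then $\sum_jI(x_j;Z)\le I(x_1,\dots,x_n;Z)$ for every $Z$.

**(F2)** (Han, 1978.) For discrete random variables $Z^1,\dots,Z^J,Y$, write $Z^B=(Z^b)_{b\in B}$. The average of $H(Z^B\mid Y)/i$ over all $B\subseteq[J]$ of size $i$ is nonincreasing in $i$.

**(F3)** (Talagrand, 1995; see Alon & Spencer, 2016, Theorem 7.7.1.) Let $X$ be a function of independent coordinates that changes by at most 1 when one coordinate changes. Suppose that whenever $X\ge\theta$, the values of at most $v$ coordinates certify this. Then

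$$\mathbb P(X\le\theta-y)\,\mathbb P(X\ge\theta)\le e^{-y^2/(4v)}.$$

**Information in the loaded set.** Let $W$ contain each expert independently with probability $p$, independently of the batch and of $A$. Put $Z=A\cup W$, and define

$$z_a=\mathbb P(a\in A),\qquad \iota_a=I(\mathbf 1_{a\in A};\mathbf 1_{a\in Z}).$$

The binary entropy of $z_a$ is at most $z_a\log(e/z_a)$. By concavity,

$$\sum_az_a\log(e/z_a)\le\sum_a(z_a\log R+1/R)\le k\log(eR). \tag{5}$$

If $p>0$, comparison with the Bernoulli($p$) law gives $\iota_a\le z_a\log(1/p)$. Thus $\sum_a\iota_a\le k\Lambda$ in both cases of Condition 1. The noise is independent across experts, so $I(A;Z\cap V)\le\sum_{a\in V}\iota_a$ for every fixed $V$. With (F1) and data processing,

$$\sum_jI(x_j;A)\le k\log(eR),\qquad\sum_jI(x_j;Z)\le k\Lambda. \tag{6}$$

**Savings.** For a fixed $U$, let

$$h_x(V)=c(x,U)-c(x,U\cup V).$$

By (2), $h_x$ is nondecreasing, takes values in $[0,v]$, and grows by at most 1 when an expert is added. Every $V$ has a *witness*: a subset of size at most $v$ with the same value of $h_x$. It is the intersection of $V$ with an optimal route.

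For a fixed token $x$, and $S$ as in Lemma 2, write

$$\beta_x(\theta)=\mathbb P(h_x(Z)>\theta),\qquad\gamma_x(\theta)=\mathbb P(h_x(S)>\theta).$$

These probabilities use the unconditional laws of $Z$ and $S$.

## B SUPPORTING LEMMAS FOR THEOREM 1

**Lemma 3** (Information versus repetition)**.** *For $\alpha,\beta\in[0,1]$ and $t\ge2$,*

$$\alpha\le1-(1-\beta)^t+\frac{\mathrm{kl}(\alpha\|\beta)}{\log t}.$$

*Proof.* Let $u=1+(t-1)\beta\in[1,t]$. The variational formula for divergence gives $\alpha\log t\le\mathrm{kl}(\alpha\|\beta)+\log u$. The function $(1-e^{-s})/s$ is decreasing, and $(1-\beta)^{t-1}\le1/u$. Therefore

$$\frac{\log u}{\log t}\le\frac{1-1/u}{1-1/t}=1-\frac{1-\beta}u\le1-(1-\beta)^t.\qquad\square$$

The set $S$ contains $t$ copies of $A$ but only one copy of the noise. The next lemma shows that it is nearly as useful as the best of $t$ copies of $Z$.

**Lemma 4** (One noise set suffices)**.** *Under Condition 1, for all $x$ and $\theta\ge y$,*

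$$\min\{1,t\beta_x(\theta)\}\le5\gamma_x(\theta-y).$$

*Proof.* We use $1-(1-z)^t\ge\frac12\min(1,tz)$. This settles the case $p=0$, so assume $p>0$.

Fix $A$, and regard $X=h_x(A\cup W)$ as a function of $W$. Let $p_1(A)=\mathbb P_W(X>\theta-y)$ and $p_2(A)=\mathbb P_W(X>\theta)$, so that $p_2\le p_1$.

Suppose $0<p_1\le1/2$, and put $m=\lfloor1/(2p_1)\rfloor\ge1/(4p_1)$. Let $X^*$ be the maximum of $m$ independent copies of $X$. It satisfies the hypotheses of (F3), because a witness in one copy certifies the maximum. We have

$$\mathbb P(X^*\le\theta-y)\ge\tfrac12,\qquad\mathbb P(X^*\ge\theta)\ge\frac{mp_2}2\ge\frac{p_2}{8p_1}.$$

Hence $p_2\le16p_1e^{-y^2/(4v)}=p_1/t$. This also holds when $p_1=0$.

Let $\beta'=\mathbb P_A(p_1(A)>1/2)$. We have shown that $\beta_x(\theta)\le\beta'+\mathbb Ep_1/t$. Looking at one copy of $A$ in $S$ gives $\gamma_x(\theta-y)\ge\mathbb Ep_1$. Looking at the first copy with $p_1>1/2$, if there is one, gives

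$$\gamma_x(\theta-y)\ge\tfrac12\big(1-(1-\beta')^t\big)\ge\tfrac14\min(1,t\beta').$$

These two bounds imply the lemma. $\square$

For the next lemma, fix a partition of $[N]$ into $J$ blocks. For $B\subseteq[J]$, let $Z^B$ be the part of $Z$ in the blocks indexed by $B$.

**Lemma 5** (The cost of surviving erasures)**.** *Let $\Gamma$ map sets of experts to sets of tokens, with $\Gamma(V)\subseteq\Gamma(V')$ whenever $V\subseteq V'$. Let $D_1,\dots,D_J\subseteq[n]$ be disjoint sets determined by the batch and $A$. Suppose that $x_j\in\Gamma(Z^B)$ whenever $j\in D_i$ and $|B|=i$. Then*

$$(\log t)\sum_{i=1}^J\frac Ji\,\mathbb E|D_i|\le k\Lambda+J^2nt\,\mathbb E\mu(\Gamma(Z)).$$

*Proof.* Let $Y_i$ be the vector whose $j$th entry is $x_j$ if $j\in D_i$, and a blank otherwise. Write $\mathrm{avg}_i$ for the average over $B\subseteq[J]$ with $|B|=i$.

*Upper bound on information.* For $Y$ determined by the batch and $A$, put

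$$\Psi_i(Y)=\frac Ji\,\mathrm{avg}_i\,I(A;Z^B\mid Y)=\frac Ji\,\mathrm{avg}_i\,H(Z^B\mid Y)-\sum_{b=1}^JH(Z^{\{b\}}\mid A).$$

The equality holds because, given $A$, the blocks of $Z$ are independent of each other and of $Y$. The quantity $\Psi_i(Y)$ is nonnegative, and it is nonincreasing in $i$ by (F2). Without conditioning, $\Psi_1\le\sum_a\iota_a\le k\Lambda$. Telescoping gives

$$\sum_i\frac Ji\,\mathrm{avg}_i\,I(Y_i;Z^B\mid Y_{<i})=\sum_i\big[\Psi_i(Y_{<i})-\Psi_i(Y_{\le i})\big]\le k\Lambda. \tag{7}$$

*Lower bound on information.* Let $m_i=\mathbb E\sum_{j\in D_i}\log(1/\mu(x_j))$. Fix $B$ of size $i$, and put $\pi=\mu(\Gamma(Z^B))$. Given $Z^B$, consider the product law in which each entry is blank with probability $1/(1+t\pi)$, and equals $x\in\Gamma(Z^B)$ with probability $t\mu(x)/(1+t\pi)$. By hypothesis, $Y_i$ lies in its support. Entropy is at most cross-entropy, so

$$H(Y_i\mid Z^B,Y_{<i})\le m_i-\mathbb E|D_i|\log t+nt\,\mathbb E\pi.$$

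Since $\pi\le\mu(\Gamma(Z))$, it follows that

$$I(Y_i;Z^B\mid Y_{<i})\ge\big[H(Y_i\mid Y_{<i})-m_i\big]+\mathbb E|D_i|\log t-nt\,\mathbb E\mu(\Gamma(Z)). \tag{8}$$

Any value of $Y_{\le i}$ has probability at most the product of $\mu(x_j)$ over the tokens that it reveals. Thus $H(Y_{\le i})\ge m_1+\dots+m_i$, so the brackets in (8) have nonnegative partial sums. The weights $J/i$ are positive and decreasing. By summation by parts, the weighted sum of the brackets is nonnegative. Now insert (8) into (7) and use $\sum_iJ/i\le J^2$. $\square$

## C PROOF OF MAIN LEMMAS AND THEOREMS

### C.1 Proof of Lemma 1

Fix a position $j$ and a token $x$. Let $d_j(x)$ be the divergence of the law of $A$ given $x_j=x$ from the unconditional law of $A$. The set $U$ contains $t$ independent copies of $A$, and $c(x,\cdot)$ is nonincreasing. Lemma 3 and data processing therefore give, for every $\theta$,

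$$\mathbb P(c(x,A)\le\theta\mid x_j=x)\le\mathbb P(c(x,U)\le\theta)+\frac{d_j(x)}{\log t}.$$

All values of $c(x,\cdot)$ lie in an interval of length $v$. Integrating over this interval gives

$$\mathbb E\,c(x,U)\le\mathbb E[c(x,A)\mid x_j=x]+\frac{v\,d_j(x)}{\log t}.$$

Average over $x$, sum over $j$, and apply (6). $\square$

### C.2 Proof of Lemma 2

Put $h_j=h_{x_j}(A)$, and define

$$\Phi=\mathbb E\sum_jh_j,\qquad G=n\,\mathbb E_x\mathbb E_S\,h_x(S).$$

Then $\Delta(U)\le\Phi$ and $\mathbb E\Delta(U\cup S)=\Delta(U)-G$. It therefore suffices to prove

$$\Phi\le CG+k\,\frac{(\frac14+9\delta)v\Lambda+2y\log(eR)}{\log t}. \tag{9}$$

We bound the contributions to $\Phi$ of four kinds of tokens.

**Unbalanced tokens.** Choose a witness for $h_j$ as a function of $(x_j,A)$. Assign each expert independently to one of $J$ uniformly random blocks. Call token $j$ *balanced* if every block holds at most $\delta(1+\delta)v$ experts of its witness.

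By Hoeffding's inequality, any given witness fails this test with probability at most $Je^{-2\delta^4v}$. This is at most $\delta$ for large $v$. We can therefore fix a partition for which the unbalanced tokens contribute at most $\delta\Phi$.

**Tokens with $h_j\le3\delta v$.** They contribute at most $\sum_j\int_0^{3\delta v}\mathbb P(h_j>\theta)\,d\theta$. For $\theta<y$, Lemma 3 applied to $A$, as in Section C.1, gives

$$\mathbb P(h_j>\theta)\le\mathbb E_x\gamma_x(\theta)+\frac{I(x_j;A)}{\log t}.$$

For $\theta\ge y$, use $h_j\le h_{x_j}(Z)$. Lemma 3 applied to $Z$, followed by Lemma 4, gives

$$\mathbb P(h_j>\theta)\le5\,\mathbb E_x\gamma_x(\theta-y)+\frac{I(x_j;Z)}{\log t}.$$

By (6), these tokens contribute at most

$$6G+k\,\frac{3\delta v\Lambda+y\log(eR)}{\log t}.$$

**Common tokens.** Call $x$ *common* if $t\beta_x(2\delta v)>1$, and *rare* otherwise. Lemma 4, the bound $y\le\delta v$ and Markov's inequality give

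$$n\,\mathbb E_x\min\{1,t\beta_x(2\delta v)\}\le5n\,\mathbb E_x\gamma_x(\delta v)\le\frac{5G}{\delta v}. \tag{10}$$

Since $h_j\le v$, the common tokens contribute at most $5G/\delta$.

**The remaining tokens.** These are balanced and rare, and have $h_j>3\delta v$. Put such a token in $D_i$, where $i\in[J]$ is least with $h_j>(1-i\delta+3\delta)v$.

Keeping any $i$ blocks removes at most $(J-i)\delta(1+\delta)v\le(1-i\delta+\delta)v$ experts from its witness. Hence $h_{x_j}(Z^B)>2\delta v$ whenever $|B|=i$. Lemma 5 thus applies with

$$\Gamma(V)=\{x\text{ rare}:h_x(V)>2\delta v\}.$$

By (10), $nt\,\mathbb E\mu(\Gamma(Z))\le5G/(\delta v)$. By the minimality of $i$,

$$h_j\le(1-i\delta+4\delta)v\le\frac Ji\Big(\frac14+4\delta\Big)v.$$

So the remaining tokens contribute at most

$$\Big(\frac14+4\delta\Big)\frac{vk\Lambda+5J^3G}{\log t}.$$

Add the four bounds and divide by $1-\delta$. For $\delta\le1/8$ we have $(\frac14+7\delta)/(1-\delta)\le\frac14+9\delta$. This proves (9), with $C$ depending only on $\delta$. $\square$

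### C.3 Proof of Theorem 1

Write $\Lambda_0=\log(R/P)$, so that $v\Lambda_0=P\log P$. If $v\to\infty$ and $v=o(R\log R)$, then $\Lambda_0\to\infty$. Indeed, $R\to\infty$, and bounded $\Lambda_0$ would give $P=\Theta(R)$ and $v=\Omega(R\log R)$.

The lower bounds now follow from Theorem 2, together with the trivial bound $\mathrm{Price}\ge1$ for bounded $P$.

For the upper bounds, we construct a random set $U$ with

$$\mathbb E\big[|U|+\Delta(U)\big]\le Kk, \tag{11}$$

where $K$ does not depend on the loss function. We then convert (11) into a bound on the price.

**Simple cases.** If $\Lambda_0\le1$, take $U=[N]$. Then $\Delta(U)\le0$ and $K=R\le eP$.

Lemma 1 with $t=\lceil P\rceil$ always gives $K\le2P+1+3v$, which is $O(P)$ for bounded $v$.

For $v=1$ and $R\to\infty$, Lemma 1 with $t=\lceil\log R/(\log\log R)^2\rceil$ gives $K=(1+o(1))\log R/\log\log R=(1+o(1))P$.

**The main case.** Fix $\delta$, and let $C$ be as in Lemma 2. Assume that $\Lambda_0>1$ and that $v$ is large in terms of $\delta$. Then $P$ is also large, since $P\log P\ge v$.

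Start from the union $U_0$ of two copies of $A$. We have $v\log(eR)\le(1+\log(eP))P\log P$, so Lemma 1 gives $\mathbb E\Delta(U_0)\le P^2k$.

Apply Lemma 2 for $L=\lceil2C\log P\rceil$ independent rounds, with $t=\lfloor P/\log^2P\rfloor$. For large $P$, we have $2+Lt\le\delta P$ and $\log t\ge(1-\delta)\log P$. Choose the noise as follows.

- If $\log(eP)\le\delta\Lambda_0$, use no noise. Then $\Lambda\le(1+\delta)\Lambda_0$ and $y=0$.
- Otherwise, $v\ge\delta P/2$ and $\log(eR)\le2\log(eP)/\delta$. In the $s$th round from the end, $s=1,\dots,L$, use $p=2^{-s}\delta P/R$. That round has $\Lambda\le\Lambda_0+\log(1/\delta)+s$. For large $P$, we have $y\le\delta v$ and $2y\log(eR)\le v$.

In both cases Condition 1 holds, and the final set satisfies $\mathbb E|U|\le2\delta Pk$.

Unroll (4). The initial term is at most $(1-1/C)^LP^2k\le k$. The $s$th round from the end has weight $C^{-1}(1-1/C)^{s-1}$. These weights sum to at most 1, and their sum against $s$ is at most $C$. Therefore

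$$\mathbb E\Delta(U)\le k+vk\,\frac{(\frac14+9\delta)\big((1+\delta)\Lambda_0+\log(1/\delta)+C\big)+1}{(1-\delta)\log P}.$$

Thus (11) holds with

$$K\le\Big(\frac14+O(\delta)+\frac{O_\delta(1)}{\Lambda_0}\Big)P.$$

Taking $\delta=1/8$ gives $K=O(P)$. Letting $v,\Lambda_0\to\infty$ and then $\delta\to0$ gives $K\le(\frac14+o(1))P$.

**Matching the loss.** Let $L^*$ be the loss of the batch-level router. For each $\lambda\ge0$, apply (3) and (11) to the loss $\lambda\ell$, and fix a good realization of $U$. This gives a deterministic token-level router with

$$\text{traffic}+\lambda\cdot\text{loss}\le Kk+\lambda L^*. \tag{12}$$

There are finitely many deterministic token-level routers. Using the seed to choose among them realizes the convex hull of their (traffic, loss) pairs.

Suppose that this hull has no point that is coordinatewise at most $(Kk,L^*)$. By separation, there are $\lambda_1,\lambda_2\ge0$, not both zero, such that every token-level router satisfies

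$$\lambda_1\,\text{traffic}+\lambda_2\,\text{loss}>\lambda_1Kk+\lambda_2L^*.$$

If $\lambda_1>0$, this contradicts (12). If $\lambda_1=0$, it fails for the router that always takes a route of least loss. Hence $\mathrm{Price}(v,R)\le K$. $\square$

### C.4 Proof of Theorem 2

**The model.** Take a prime $R'\in[R/2,R]$. The integers $b<R'$ and $M\le R'$ are chosen below, with $b\to\infty$. Put

$$q=\lceil b^2\log b\rceil,\qquad n=r\lfloor b-b^{2/3}\rfloor.$$

A token consists of a uniform *group* in $[r]$ and an independent uniform *name* $z\in[q]$. In each of the $v$ layers, each group has $R'$ experts, indexed by residues modulo $R'$. Thus $N=rvR'$.

Fix a map $\varphi:[q]\to\{0,\dots,M-1\}^v$. A multiset $B$ of at most $b$ names has the *word*

$$w(B)=\sum_{z\in B}\varphi(z)\pmod{R'}.$$

Within any group, a word specifies one expert per layer. A token with name $z$ has loss 0 on the routes $w(B)$ in its own group for which $z\in B$. It has loss 1 on all other routes.

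**The batch-level router.** Split the tokens of each group into as few multisets of size at most $b$ as possible, and send each multiset along its word. The loss is zero on every batch.

By Chebyshev's inequality, a given token lies in a group with more than $b$ tokens with probability at most $b^{-1/3}$. The traffic is therefore at most $k=(1+b^{-1/3})rv$, and $N\le Rk$.

**Choice of $\varphi$.** Call a list $(z_1,B_1),\dots,(z_i,B_i)$ *separated* if each $z_j$ belongs to $B_j$ and to no other $B_{j'}$. The number of possible pairs $(z,B)$ with $z\in B$ is at most

$$K_b=b\binom{q+b}b,\qquad\log K_b=(1+o(1))\,b\log b.$$

Suppose that

$$\log(2K_b)\le\frac v2\log\frac M{4b}. \tag{13}$$

We claim that, for some $\varphi$, the words of every separated list of length $i\le b$ use at least $iv/2$ distinct experts.

Draw $\varphi$ uniformly. Fix a separated list, and condition on $\varphi$ outside $\{z_1,\dots,z_i\}$. The multiplicity of $z_j$ in $B_j$ is nonzero modulo $R'$. So the $iv$ symbols of the words are independent, and each is uniform on $M$ residues.

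Given the earlier symbols, a symbol repeats one from its layer with probability at most $b/M$. More than $iv/2$ repeats thus occur with probability at most

$$2^{iv}(b/M)^{iv/2}=(4b/M)^{iv/2}\le(2K_b)^{-i}.$$

The union bound over all lists gives $\sum_{i\le b}2^{-i}<1$, which proves the claim.

**Non-leaking routers.** For each token $j$ with zero loss, choose a multiset $B_j\ni z_j$ whose word is its route. Make this choice as a function of $(x_j,T_j)$, so that it is independent of the other tokens. Another given token then lies in the same group and has its name in $B_j$ with probability at most $b/(rq)$.

Discard every token whose name lies in the multiset of another token of its group. Also discard all tokens in groups with more than $b$ tokens. The expected number discarded is at most

$$\frac{n^2b}{rq}+nb^{-1/3}=o(n).$$

In each group, the remaining zero-loss tokens form a separated list of length at most $b$. The traffic is therefore at least

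$$(\rho-o(1))\,\frac{nv}2=(\rho-o(1))\,\frac{bk}2.$$

**Choice of parameters.** For (i), take $M=R'$ and $b=\lfloor P/8\rfloor$. Then $M/(4b)\ge R/P$. The right side of (13) is at least $\frac12P\log P$, so (13) holds for large $P$.

For (ii), take $M=R'$ and $b=\lfloor(\frac12-\eta)P\rfloor$. Then $M/(4b)\ge R/(4P)$, and the right side of (13) is at least $(\frac12-o(1))P\log P$. So (13) holds if $\eta\to0$ slowly enough.

For (iii), take $b=\lfloor(1-\eta)P\rfloor$ with $\eta\to0$ slowly. Then $K_b\le R'$, and we can replace $w$ by an injective map from multisets to experts. A separated list of length $i$ now uses $i$ experts, which removes the factor $1/2$.

For the last assertion, take $r=1$, $b$ as in (ii), and $M=\lfloor R'/b\rfloor$. When $v=R^{o(1)}$ we have $\log P=o(\log R)$. Hence $\log(M/(4b))=(1-o(1))\log(R/P)$, and (13) still holds.

The whole batch is now a single multiset $B$, and its sums never reach $R'$. Present a token to every layer as the vector $(\varphi(z),1)$. Give expert $s$ of layer $l$ the router weight $(2s\,\mathbf e_l,\,-s^2/n)$, where $\mathbf e_l$ is the $l$th unit vector. Its score (1) equals $2s\,w_l(B)-s^2$, which is uniquely maximized at $s=w_l(B)$. $\square$

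### C.5 Proof of Theorem 3

**(i)** A token inserted into the reference batch sees $n-1$ independent batchmates. The token and its route therefore have the same joint law as at a uniformly random position of a real batch. This proves the statement about the loss.

For a threshold router, let $E_a$ be the event that a batch loads $a$. For a top-$k$ router, with ties broken by index, let $E_a$ be the event that $a$ is among the top $2k$ experts of the batch. Both events are symmetric in the tokens.

Fix $a$. Using auxiliary randomness, give each token a uniform rank $\xi\in[0,1]$ such that $g_a(x)$ is a nondecreasing function of $\xi$. Let $x^*$ be the highest-ranked of the $n$ real tokens.

If some real token $x_j$ uses $a$, then $E_a$ holds for the reference batch with $x^*$ inserted. For thresholds, this is immediate. For top-$k$, consider an expert that receives no score from $x^*$ and beats $a$ when $x^*$ is inserted. It also beats $a$ when $x_j$ is inserted, so there are fewer than $k$ such experts. At most $k$ further experts receive a score from $x^*$.

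The law of $x^*$ has density $n\xi^{n-1}$ with respect to that of a single token. By symmetry,

$$\mathbb P(a\text{ is used})\le\mathbb E\big[n\xi_1^{n-1}\mathbf 1_{E_a}\big]=\mathbb E\big[X\mathbf 1_{E_a}\big],\qquad X=\sum_{j=1}^n\xi_j^{n-1}.$$

The variable $X$ has mean 1 and is a sum of independent terms in $[0,1]$. Hence $\mathbb E\,t^X\le e^{t-1}$. With $z=\mathbb P(E_a)$, Jensen's inequality conditional on $E_a$ gives

$$\mathbb E[X\mathbf 1_{E_a}]\le z\,\frac{t+\log(1/z)}{\log t}.$$

The probabilities $z$ sum to at most $k$ for a threshold router, and to at most $2k$ for a top-$k$ router. Summing over $a$ as in (5) and optimizing over $t$ gives the two bounds.

**(ii)** Permute the batch at random before routing, so that all positions are symmetric. Define

$$\bar u_a(x)=\mathbb E[u_{1a}\mid x_1=x],\qquad s_a(x)=\mathbb P(u_{1a}\ne0\mid x_1=x),\qquad\pi_a(x)=\min\{1,s_a(x)/\varepsilon\}.$$

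The seed consists of independent uniform variables $\omega_a\in[0,1]$. Token $x$ uses expert $a$, with gate $\bar u_a(x)/\pi_a(x)$, exactly when $\omega_a<\pi_a(x)$. It uses at most $v/\varepsilon$ experts on average.

Its mean output is $\sum_a\bar u_a(x)f_a(x)$. By Jensen's inequality, the squared error of this mean is at most the conditional expected error of the batch-level router. By Cauchy–Schwarz, $\bar u_a(x)^2\le s_a(x)\,\mathbb E[u_{1a}^2\mid x_1=x]$. The variance of the output is therefore at most

$$\sum_{a:\,0<\pi_a(x)<1}\frac{\bar u_a(x)^2}{\pi_a(x)}\|f_a(x)\|^2\le\varepsilon\sum_a\mathbb E[u_{1a}^2\mid x_1=x]\,\|f_a(x)\|^2.$$

This proves the bound on the loss.

Let $z_a(x)=\mathbb P(a\in A\mid x_1=x)\ge s_a(x)$. Because the seed is shared, the traffic equals

$$\sum_a\mathbb E\max_j\pi_a(x_j)\le\frac1\varepsilon\sum_a\mathbb E\max_jz_a(x_j).$$

By (F1), $n\,\mathbb E_x\,\mathrm{kl}(z_a(x)\|z_a)\le z_a\log(e/z_a)$. Also, $\mathrm{kl}(\alpha\|\beta)\ge\alpha\log(t/e)$ whenever $\alpha>t\beta$. Thus, for $t\ge3$,

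$$\mathbb E\max_jz_a(x_j)\le tz_a+n\,\mathbb E_x\big[z_a(x)\mathbf 1_{z_a(x)>tz_a}\big]\le tz_a+\frac{z_a\log(e/z_a)}{\log(t/e)}.$$

Summing over $a$ and applying (5) bounds the traffic by $Qk/\varepsilon$. $\square$
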